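# LIMITS OF AUGMENTED REDUCED ORDER MODELS FOR OPTIMIZATION PROBLEMS WITH INITIAL VALUE CONTROLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heinkenschloss and Jando approximate the Hessian of a linear-quadratic initial value control problem by a modal reduced order model (ROM) to which one input-dependent vector is added. This paper determines how much can be gained by adding $m$ vectors and choosing them optimally. We treat Galerkin ROMs for symmetric, fully observed problems with time horizon $T$. Errors are measured in the worst case over all unit inputs and all system matrices whose discarded eigenvalues are at least $a\ge1$. The smallest attainable Hessian error lies between $c\,m^{-15/2}\chi^me^{-2Ta}$ and $C\chi^me^{-2Ta}$, where $\chi=1/9.289\ldots$ is Halphen's constant. This holds for vectors obtained by applying fixed analytic functions of the system matrix to the input. It also holds for vectors that are arbitrary continuous odd functions of the input, provided the error bound must survive perturbations of linearly dependent vectors. If the objective contains only one of its two observation terms, the smallest error in both classes is exactly twice the error of best rational approximation of degree $m$. For nonanalytic functions of the system matrix we prove a geometric lower bound with a nonsharp base. The main tool is a converse to the near-optimality bound for rational Krylov methods.

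**Key words.** optimal control, reduced order models, Hessian approximation, lower bounds, rational approximation

**AMS subject classifications.** 49M05, 65F60, 41A20, 41A46

## 1. Introduction

We study the best accuracy that augmented reduced order models (ROMs) can reach for the problem

$$
\min_{\mathbf s}\ J(\mathbf s)=\int_0^T\Big(\frac\gamma2\mathbf y^T\mathbf M\mathbf y+\mathbf c^T\mathbf y\Big)dt+\frac{\gamma_T}2\mathbf y(T)^T\mathbf M\mathbf y(T)+\mathbf c_T^T\mathbf y(T)+\frac\beta2\mathbf s^T\mathbf M\mathbf s, \tag{1.1a}
$$

$$
\mathbf M\mathbf y'(t)+\mathbf A\mathbf y(t)=\mathbf f(t),\qquad \mathbf y(0)=\mathbf s. \tag{1.1b}
$$

Here $\mathbf A$ is symmetric, $\mathbf M$ is symmetric positive definite, $\beta>0$, and $(\gamma,\gamma_T)$ is $(1,1)$, $(1,0)$, or $(0,1)$. Let $\lambda_1\le\lambda_2\le\cdots$ be the generalized eigenvalues of $(\mathbf A,\mathbf M)$.

A fixed ROM works well for initial value control when few Hessian eigenvalues matter, as in Bashir et al. [3]. For $\gamma=1$ these eigenvalues decay only like $1/(2\lambda_i)$. Heinkenschloss and Jando [15] therefore take the first $k$ eigenvectors and add one vector, either the gradient $\mathbf g=\nabla J(\mathbf 0)$ or the vector $\mathbf s$ on which the Hessian acts. For $\gamma=\gamma_T=1$ they prove that this strictly reduces the error in the control and in the Hessian vector product, respectively [15, Thms. 3 and 5]. The construction is used iteratively in [16].

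One could add other vectors, and more of them. Candidates include state and adjoint snapshots, solutions of shifted systems, Hessian vector products, and even the optimal control itself. Each is an analytic function of $\mathbf M^{-1}\mathbf A$ applied to the input. We ask how small the error can be made with $m$ such vectors, whatever they cost, uniformly over all problems with $\lambda_{k+1}\ge a$. For the objective of [15] and $a\ge1$, the optimal Hessian error $\mathcal E_m$ satisfies

$$
c\,m^{-15/2}\chi^me^{-2Ta}\le\mathcal E_m\le C\chi^me^{-2Ta},\qquad \chi=1/9.289\ldots, \tag{1.2}
$$

with absolute constants $c,C>0$ (Theorem 10). For the other two objectives we determine $\mathcal E_m$ exactly (Theorem 9). Both results extend to vectors that depend on the input in any continuous odd way, under a convention for linearly dependent vectors given in section 2.2. They follow from Theorems 5 and 8, which concern Galerkin approximation of general functions of symmetric matrices.

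We now describe the closest earlier work. The upper bound in (1.2) combines known facts. The error of a rational Krylov method for a symmetric matrix is at most twice a rational approximation error; see Beckermann and Reichel [4], Güttel [14], and the survey [5]. The rate $\chi^m$ for rational approximation of the exponential is due to Gonchar and Rakhmanov [11] and was sharpened by Aptekarev [2]. Schmelzer [17] proves the same scalar rate for a class of functions that contains ours.

Our contribution is the lower bounds. Xue and Zhang [20, sect. 7.1] identify the scalar error with the worst-case matrix error when one rational function is fixed in advance, and they point out that this gives no lower bound for adaptive Krylov methods. Amsel et al. [1] and Chen and Persson [6] compare the Lanczos approximation with the best approximation from the same polynomial Krylov space. In our problem the space is free and need not be a Krylov space of any kind. We know of no earlier sharp lower bound in this generality.

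Several ingredients have precedents. Hard instances with $m+1$ eigenvalues appear in Greenbaum [13] and in [6], and Scott [18] prescribes interlacing Ritz values for the Lanczos method. The weights in section 3 occur in the barycentric Remez algorithm [9]. We use the Borsuk–Ulam theorem as in the theory of nonlinear widths [8], a variant of the maximal volume principle [12], and the Hankel matrix of the Carathéodory–Fejér method [19].

Section 2 defines the optimal error and proves the upper bound. Section 3 constructs a model problem on which a suitable input forces a prescribed ROM, and section 4 bounds the error of that ROM from below. Section 5 applies these results to (1.1). Section 6 treats nonanalytic functions of the system matrix.

## 2. Hessian computations and augmentation rules

### 2.1. Full order and ROM Hessians

As in [15, sect. 4], we use the $\mathbf M$ inner product. After a change of variables, $\mathbf M=\mathbf I$ and the norm is Euclidean. Then $\nabla^2J=\mathbf H+\beta\mathbf I$, where

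$$
\mathbf H=h(\mathbf A),\qquad h(\lambda)=\gamma\,\frac{1-e^{-2T\lambda}}{2\lambda}+\gamma_Te^{-2T\lambda}. \tag{2.1}
$$

The function $h$ is positive and decreases to zero. If $\mathbf V$ is an orthonormal basis of a subspace $\mathcal V$, Galerkin projection of the state and adjoint equations gives $\widehat{\mathbf H}=\mathbf Vh(\mathbf V^T\mathbf A\mathbf V)\mathbf V^T$; see [15, (2.14)].

An augmented ROM space is the orthogonal sum of the span of the first $k$ eigenvectors and a subspace of its complement. Both Hessians respect this splitting, and they agree on the first $k$ eigenvectors. We therefore remove these modes. From now on $\mathbf A$ is a symmetric matrix of any size with $\mathbf A\succeq a\mathbf I$, where $a>0$, and $\mathcal V$ is the added space.

Fix $\kappa>0$ and map $[a,\infty]$ onto $[0,1]$ by $x=1/(1+\kappa(\lambda-a))$. Set

$$
\mathbf B=\big(\mathbf I+\kappa(\mathbf A-a\mathbf I)\big)^{-1},\qquad \mathbf B_{\mathcal V}=\mathbf V(\mathbf V^T\mathbf B^{-1}\mathbf V)^{-1}\mathbf V^T.
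$$

Both matrices are symmetric with spectrum in $[0,1]$. If $F(x)=h(\lambda)$ and $F(0)=0$, then

$$
\mathbf H=F(\mathbf B),\qquad \widehat{\mathbf H}=F(\mathbf B_{\mathcal V}). \tag{2.2}
$$

The definition gives

$$
\mathbf B_{\mathcal V}\mathbf w=\mathbf B\mathbf w\ \text{ if }\mathbf B\mathbf w\in\mathcal V,\qquad \mathbf B_{\mathcal V}\mathbf w=\mathbf 0\ \text{ if }\mathbf w\perp\mathcal V. \tag{2.3}
$$

These two properties determine $\mathbf B_{\mathcal V}$, because $\mathbf B^{-1}\mathcal V$ and $\mathcal V^\perp$ are complementary. Until the end of section 4, $F$ is an arbitrary continuous real function on $[0,1]$.

### 2.2. Augmentation rules

An *$m$-vector rule* assigns to each $\mathbf A$ vectors $\mathbf v_1(\mathbf s),\dots,\mathbf v_m(\mathbf s)$ that depend continuously on the unit vector $\mathbf s$ and satisfy $\mathbf v_l(-\mathbf s)=-\mathbf v_l(\mathbf s)$. The dependence on $\mathbf A$ is arbitrary.

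A *filter rule* has the form $\mathbf v_l(\mathbf s)=\varphi_l(\mathbf B)\mathbf s$ with real functions $\varphi_l$. It is *analytic* if the $\varphi_l$ are real analytic on $(0,1)$ and do not depend on $\mathbf A$. They may depend on $F$, $a$, and $m$. The rule of [15] has $m=1$ and $\varphi_1=1$.

The worst-case error of a rule is

$$
\varepsilon=\sup_{\mathbf A\succeq a\mathbf I}\ \sup_{\|\mathbf s\|=1}\|F(\mathbf B)\mathbf s-F(\mathbf B_{\mathcal V})\mathbf s\|,\qquad \mathcal V=\operatorname{span}\{\mathbf v_1(\mathbf s),\dots,\mathbf v_m(\mathbf s)\}.
$$

Its *stable error* $\bar\varepsilon\ge\varepsilon$ is defined by taking the supremum also over all $\mathcal V$ of dimension at most $m$ that contain the vectors. This changes nothing at inputs where the vectors are independent. Where they are dependent, each such $\mathcal V$ is spanned by an arbitrarily small perturbation of them.

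We consider two optimal errors:

- the infimum of $\varepsilon$ over all analytic filter rules with $m$ vectors;
- the infimum of $\bar\varepsilon$ over all $m$-vector rules.

The symbol $\mathcal E_m(F)$ stands for either one, and every statement about it holds for both.

### 2.3. The upper bound

Let $\mathbb P_m$ denote the real polynomials of degree at most $m$. Let $E_m(F)$ be the error of best uniform approximation of $F$ on $[0,1]$ by functions $q/p$ with $p,q\in\mathbb P_m$ and $p>0$ on $[0,1]$. The following lemma is the standard rational Krylov argument [4, 14] in our notation.

**LEMMA 1.** *We have $\mathcal E_m(F)\le2E_m(F)$.*

*Proof.* Let $r=q/p$ be a best approximation, and take $\varphi_l(x)=x^l/p(x)$ for $l=1,\dots,m$. Let $\mathcal V$ contain the resulting vectors, and put $\mathbf w=p(\mathbf B)^{-1}\mathbf s$. By (2.3), $\mathbf B_{\mathcal V}^l\mathbf w=\mathbf B^l\mathbf w$ for $l\le m$. Hence $p(\mathbf B_{\mathcal V})\mathbf w=\mathbf s$ and $r(\mathbf B_{\mathcal V})\mathbf s=q(\mathbf B)\mathbf w=r(\mathbf B)\mathbf s$. The error is thus $(F-r)(\mathbf B)\mathbf s-(F-r)(\mathbf B_{\mathcal V})\mathbf s$, whose norm is at most $2E_m(F)$. □

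This space can be computed with $m$ shifted solves, possibly with complex shifts.

## 3. Model problem

A *node set of order $m$* is a set

$$
X=\{0=t_0<x_0<t_1<x_1<\dots<t_m<x_m\le1\}.
$$

Put $\omega(x)=\prod_i(x-x_i)$, $\tau(x)=\prod_j(x-t_j)$, and $\Omega=\omega\tau$. Then $\Omega'(x_i)>0>\Omega'(t_j)$. On $X$ define the weight $w=|\Omega'|^{-1/2}$. The model problem has dimension $m+1$ and comes with a subspace $\mathcal U$ of dimension $m$:

$$
\mathbf B=\operatorname{diag}(x_0,\dots,x_m),\qquad z_i=w(x_i)\tau(x_i),\qquad \mathbf u=\mathbf B^{-1}\mathbf z,\qquad \mathcal U=\mathbf u^\perp.
$$

All entries of $\mathbf u$ are nonzero. The error matrix of the ROM on $\mathcal U$ is

$$
\mathbf D=F(\mathbf B)-F(\mathbf B_{\mathcal U}).
$$

**LEMMA 2.** *Write a given $\mathbf s\in\mathbb R^{m+1}$ as $s_i=w(x_i)p(x_i)$ with $p\in\mathbb P_m$, and let $q\in\mathbb P_m$ interpolate $Fp$ at $t_0,\dots,t_m$. Then*

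$$
(\mathbf D\mathbf s)_i=w(x_i)\,(Fp-q)(x_i),\qquad \|\mathbf s\|^2=\sum_{j=0}^m w(t_j)^2p(t_j)^2. \tag{3.1}
$$

*Proof.* Since $z_i^2=\tau(x_i)/\omega'(x_i)$, partial fractions give

$$
\tau(x)/\omega(x)=1-\mathbf z^T(\mathbf B-x\mathbf I)^{-1}\mathbf z. \tag{3.2}
$$

At $x=0$ this says $\mathbf z^T\mathbf u=1$. It follows that $\mathbf B-\mathbf z\mathbf z^T$ has both properties (2.3) for $\mathcal V=\mathcal U$, so it equals $\mathbf B_{\mathcal U}$.

By (3.2), $\mathbf y_j=(\mathbf B-t_j\mathbf I)^{-1}\mathbf z$ is an eigenvector of $\mathbf B_{\mathcal U}$ with eigenvalue $t_j$. Differentiating (3.2) gives $\|\mathbf y_j\|^2=|\tau'(t_j)/\omega(t_j)|$. Partial fractions also yield the orthogonal expansion

$$
\mathbf s=(p/\tau)(\mathbf B)\mathbf z=\sum_j\frac{p(t_j)}{\tau'(t_j)}\mathbf y_j .
$$

This proves the formula for $\|\mathbf s\|$. Applying $F(\mathbf B_{\mathcal U})$ replaces $p(t_j)$ by $q(t_j)$, so $F(\mathbf B_{\mathcal U})\mathbf s=(q/\tau)(\mathbf B)\mathbf z$. □

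Let $\sigma(X)$ be the *smallest* singular value of $\mathbf D$. The ROM on $\mathcal U$ has error at least $\sigma(X)$ for every unit input. Define

$$
\sigma_m(F)=\sup\{\sigma(X):X\text{ has order }m\},\qquad \underline\sigma_m(F)=\min_{0\le j\le m}\sigma_j(F).
$$

The next lemma shows that a rule cannot avoid these ROMs.

**LEMMA 3.** *We have $\mathcal E_m(F)\ge\underline\sigma_m(F)$.*

*Proof.* Consider first any $m$-vector rule and any $X$ of order $m$. The map $\mathbf s\mapsto(\mathbf u^T\mathbf v_l(\mathbf s))_{l=1}^m$ from the unit sphere of $\mathbb R^{m+1}$ to $\mathbb R^m$ is continuous and odd. By the Borsuk–Ulam theorem it has a zero. At this input $\mathcal U$ contains all $m$ vectors, so $\bar\varepsilon\ge\sigma(X)$.

Now consider an analytic filter rule. Let $\varphi_1,\dots,\varphi_j$, with $j\le m$, be a basis for the span of its filters on $(0,1)$, and let $X$ have order $j$. The analytic function $\det(\varphi_l(\xi_i))_{i,l=1}^j$ is not identically zero, so it is nonzero on a dense open subset of $(0,1)^j$. After an arbitrarily small change of $x_0,\dots,x_j$, these points lie in $(0,1)$ and all $j\times j$ minors of $(\varphi_l(x_i))$ are nonzero.

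There are then nonzero numbers $c_0,\dots,c_j$ with $\sum_ic_i\varphi_l(x_i)=0$ for all $l$. For $s_i=c_i/u_i$, the $j$ vectors $\varphi_l(\mathbf B)\mathbf s$ are independent and orthogonal to $\mathbf u$. They span $\mathcal U$, so $\varepsilon\ge\sigma(X)$. This also holds for $j=0$, when $\mathcal U=\{\mathbf 0\}$. Since $\sigma(X)$ is continuous in $X$, we obtain $\varepsilon\ge\sigma_j(F)$. □

## 4. Lower bounds for augmented ROMs

### 4.1. The inverse of the error matrix

For $Y\subset[0,1]$ with $|Y|=2j$, let $\Delta(Y)$ be the determinant with rows

$$
\big(1,x,\dots,x^{j-1},F(x),xF(x),\dots,x^{j-1}F(x)\big),\qquad x\in Y,
$$

in increasing order of $x$. Put $\Delta(\emptyset)=1$.

**LEMMA 4.** *If $X$ has order $m$ and $\Delta(X)\ne0$, then $\mathbf D$ is invertible and $\mathbf D^{-2}=\mathbf K^T\mathbf K$, where*

$$
K_{ji}=\frac{\Delta(X\setminus\{t_j,x_i\})}{\Delta(X)\,w(t_j)\,w(x_i)\,|x_i-t_j|}. \tag{4.1}
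$$

*Proof.* The function $\rho=Fp-q$, with $p,q\in\mathbb P_m$, can take arbitrary values on $X$, and these determine $p$ and $q$. Hence $\mathbf D$ is invertible by Lemma 2. By (3.1), it suffices to show that $\pm\mathbf K$ maps $(w(x_i)\rho(x_i))_i$ to $(w(t_j)p(t_j))_j$ whenever $\rho$ vanishes at all $t_j$.

Fix $x=x_i$ and $t=t_j$, and put $X'=X\setminus\{t,x\}$. Let $\rho(x)=1$ and $\rho=0$ on the rest of $X$. Write $d(\xi)$ for the determinant with rows at the points of $X'$, followed by $t$ and $\xi$. Then $\rho(\xi)=d(\xi)/d(x)$. The positions of $t$ and $x$ in $X$ have opposite parity, so $d(x)=\operatorname{sign}(x-t)\Delta(X)$.

The number $d(x)p(t)$ is the same determinant with last row $(0,\dots,0,1,t,\dots,t^m)$. Change from the monomials to the powers of $\xi-t$ and expand along the last two rows. This gives

$$
d(x)p(t)=\pm\Delta(X')\prod_{y\in X'}(y-t)=\pm\Delta(X')\frac{\Omega'(t)}{t-x},
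$$

with a sign that depends only on $m$. Since $\Omega'(t)=-w(t)^{-2}$, we get $w(t)p(t)/w(x)=\pm K_{ji}$, with the same sign for all $i,j$. □

### 4.2. The exact optimal error

**THEOREM 5.** *Suppose that for each $j\le m$ and each nonzero pair $(p,q)\in\mathbb P_j\times\mathbb P_j$, the function $Fp-q$ has at most $2j+1$ zeros in $[0,1]$. Then*

$$
\mathcal E_m(F)=2E_m(F).
$$

*Proof.* By Lemmas 1 and 3, it suffices to find for each $j\le m$ a node set $X$ of order $j$ with $\sigma(X)=2E_j(F)$.

The hypothesis implies $E_j(F)>0$. Let $r=q_*/p_*$ be the best approximation of degree at most $j$, in lowest terms and with $p_*>0$. Let $d$ be its exact degree. By the alternation theorem [7, Chap. 5], $F-r$ takes the values $\pm E_j(F)$ alternately at $j+d+2$ points. It therefore has at least $j+d+1$ zeros, and by hypothesis at most $2d+1$. Thus $d=j$, and there are alternation points $\xi_0<\dots<\xi_{2j+1}$.

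Write $(F-r)(\xi_0)=-\eta$. If $(F-r)(0)\ne-\eta$, choose $c$ strictly between these two values. Then $F-r-c$ has a zero in $(0,\xi_0)$ and one between each pair of consecutive alternation points. These $2j+2$ zeros contradict the hypothesis. So we may take $\xi_0=0$, and the alternation points form a node set $X$.

Apply Lemma 2 with $p=p_*$. The interpolant is $q=q_*-\eta p_*$, and $(Fp-q)(x_i)=2\eta p_*(x_i)$. Hence $\mathbf D\mathbf s=2\eta\mathbf s$ for a vector $\mathbf s$ with positive entries.

By hypothesis, $\Delta$ does not vanish on sets of size $2j$ or $2j+2$. By continuity it has constant sign on the sets of each size. All entries (4.1) therefore have the same sign, and $\mathbf D^{-2}$ has positive entries. By Perron's theorem, its positive eigenvector $\mathbf s$ belongs to its largest eigenvalue. Thus $\sigma(X)=2|\eta|=2E_j(F)$. □

### 4.3. General functions

Without the hypothesis of Theorem 5, the entries of $\mathbf K$ may have mixed signs. We then choose $X$ by maximizing a normalized determinant. For finite $Z\subset[0,1]$, let

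$$
d_m(F;Z)=\inf\max_Z|F-q/p|,
$$

where the infimum is over *complex* polynomials of degree at most $m$ such that $p$ has no zero in $Z$.

**LEMMA 6.** *Let $Z$ contain $0$ and have at least $2m+2$ points, with mutual distances at least $\delta$. Then*

$$
\sigma_m(F)\ge\frac{\delta\,d_m(F;Z)}{4(m+1)^{3/2}}.
$$

*Proof.* Assume $d_m(F;Z)>0$. For $Y\subset Z$, let $\Omega_Y(x)=\prod_{y\in Y}(x-y)$, and let $\Pi(Y)$ be the product of the distances over all unordered pairs in $Y$. For sets of even size put

$$
\Psi(Y)=|\Delta(Y)|\,\Pi(Y)^{-1/2},\qquad \Psi_j=\max_{Y\subset Z,\ |Y|=2j}\Psi(Y).
$$

*Step 1: if $j\le m$ and $\Psi_j>0$, then*

$$
d_j(F;Z)\le2\Psi_{j+1}/\Psi_j. \tag{4.2}
$$

Let $Y$ attain $\Psi_j$. Subtract from $x^jF$ and from $x^j$ combinations of the functions $x^l$ and $x^lF$, $l<j$, so that the results vanish on $Y$. Call them $\rho_1=Fp_1-q_1$ and $\rho_2=Fp_2-q_2$. The function $p_1\rho_2-p_2\rho_1=p_2q_1-p_1q_2$ is a monic polynomial of degree $2j$ that vanishes on $Y$. Hence

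$$
p_1\rho_2-p_2\rho_1=\Omega_Y. \tag{4.3}
$$

For $x\in Z\setminus Y$ put $\mathbf b(x)=(\rho_1(x),\rho_2(x))/|\Omega_Y(x)|^{1/2}$. Column operations give

$$
|\Delta(Y\cup\{x,y\})|=|\Delta(Y)|\,|\rho_1(x)\rho_2(y)-\rho_2(x)\rho_1(y)|,
$$

and so

$$
|\det(\mathbf b(x),\mathbf b(y))|=\frac{\Psi(Y\cup\{x,y\})}{\Psi(Y)}|x-y|^{1/2}\le\frac{\Psi_{j+1}}{\Psi_j}.
$$

Let $\theta>\Psi_{j+1}/\Psi_j$. There is a linear map of determinant $\pm1$ that takes all $\mathbf b(x)$ into $[-\sqrt\theta,\sqrt\theta]^2$. If the vectors are collinear, contract their line. Otherwise, map a pair with largest absolute determinant to equal multiples of the coordinate vectors and use Cramer's rule.

Apply this map to $(\rho_1,\rho_2)$, $(p_1,p_2)$, and $(q_1,q_2)$. Identity (4.3) is preserved up to sign. Set $p=p_1+\mathrm ip_2$, $q=q_1+\mathrm iq_2$, and $\rho=Fp-q$. On $Z\setminus Y$ we have $|\rho|^2\le2\theta|\Omega_Y|$ and, by (4.3), $|p||\rho|\ge|\Omega_Y|$. Thus $p\ne0$ and $|F-q/p|\le2\theta$ there.

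On $Y$ we have $\rho=0$. If $p$ vanished at a point of $Y$, so would $q$, and $p_2q_1-p_1q_2=\pm\Omega_Y$ would have a double zero. Hence $p\ne0$ on $Y$, which proves (4.2).

Since $\Psi_0=1$ and $d_j\ge d_m>0$, induction shows that $\Psi_0,\dots,\Psi_{m+1}$ are positive.

*Step 2: some node set $X\subset Z$ of order $m$ satisfies*

$$
\Psi(X)\ge\Big(\frac{\delta}{2(m+2)}\Big)^{1/2}\Psi_{m+1}. \tag{4.4}
$$

A maximizer that contains $0$ is a node set, and then there is nothing to prove. Otherwise, add $0$ to a maximizer to obtain $Y=\{0=y_0<y_1<\dots<y_{2m+2}\}$. Put

$$
Q(x)=\prod_{l=1}^m(x-y_{2l}),\qquad \alpha_l=|Q(y_l)|\,|\Omega_Y'(y_l)|^{-1/2}.
$$

Form the matrix defining $\Delta$ on sets of size $2m+2$, with one row for each point of $Y$, and append the column $(Q(y_l))_l$. The result is singular because $Q\in\mathbb P_m$. Expansion along the new column gives

$$
\alpha_0\Psi_{m+1}\le\sum_{l\ge1}\alpha_l\Psi(Y\setminus\{y_l\}). \tag{4.5}
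$$

The divided differences on $Y$ of $(y_{2m+2}-x)Q^2$ and of $Q^2$ vanish. Since $\Omega_Y'(y_l)$ has sign $(-1)^l$, this means

$$
\alpha_0^2\,y_{2m+2}=\sum_{l\text{ odd}}\alpha_l^2(y_{2m+2}-y_l),\qquad \alpha_0^2+\alpha_{2m+2}^2=\sum_{l\text{ odd}}\alpha_l^2.
$$

Consequently $\sum_{l\ge1}\alpha_l^2\le2\alpha_0^2/\delta$. Only $m+2$ of these terms are nonzero, and $\alpha_0>0$. The Cauchy–Schwarz inequality in (4.5) gives (4.4) for some $X=Y\setminus\{y_l\}$ with $l\ge1$.

*Step 3.* For this $X$, formula (4.1) becomes

$$
|K_{ji}|=\frac{\Psi(X\setminus\{t_j,x_i\})}{\Psi(X)\,|x_i-t_j|^{1/2}}\le\frac{\sqrt{2(m+2)}}{\delta}\,\frac{\Psi_m}{\Psi_{m+1}}\le\frac{4\sqrt{m+1}}{\delta\,d_m(F;Z)}.
$$

Finally, $1/\sigma(X)=\|\mathbf K\|\le(m+1)\max|K_{ji}|$. □

The rational function from Step 1 may have poles between the points of $Z$. The next lemma replaces it by a uniform approximation without raising the degree. Let $E_N^{\rm pol}(F)$ be the error of best uniform approximation from $\mathbb P_N$ on $[0,1]$, and let

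$$
Z_N=\{\sin^2(\pi l/(4N)):l=0,\dots,2N\}.
$$

The points of $Z_N$ have mutual distances at least $\sin^2(\pi/(4N))\ge1/(4N^2)$.

**LEMMA 7.** *For $N>m$ we have $E_m(F)\le4N\,d_m(F;Z_N)+5N\,E_N^{\rm pol}(F)$.*

*Proof.* Let $P\in\mathbb P_N$ be a best approximation, with error $\eta$. Let $r=q/p$ be admissible in the definition of $d_m(F;Z_N)$, with error $d$ on $Z_N$. Substitute $x=(2-\zeta-\zeta^{-1})/4$ and write

$$
P(x)=c_0+R(\zeta)+R(1/\zeta),\qquad R(\zeta)=\sum_{l=1}^Nc_l\zeta^{-l}.
$$

Let $\nu_1\ge\dots\ge\nu_N$ be the singular values of the Hankel matrix $\boldsymbol\Gamma=(c_{i+j-1})_{i,j=1}^N$, where $c_l=0$ for $l>N$.

Define shifts on $\mathbb R^{2N}$ by $\mathbf S_\pm\mathbf e_i=\mathbf e_{i+1}$ for $i<2N$ and $\mathbf S_\pm\mathbf e_{2N}=\pm\mathbf e_1$. The symmetric matrices $\mathbf C_\pm=(2\mathbf I-\mathbf S_\pm-\mathbf S_\pm^T)/4$ have spectra in $Z_N$, and their difference has rank two. With $\mathbf J$ the reversal matrix,

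$$
P(\mathbf C_+)-P(\mathbf C_-)=2\begin{pmatrix}\mathbf 0&\boldsymbol\Gamma\mathbf J\\ \mathbf J\boldsymbol\Gamma&\mathbf 0\end{pmatrix}.
$$

The $(2m+1)$st largest singular value of this matrix is $2\nu_{m+1}$.

Write $q(x)p(y)-p(x)q(y)=(x-y)\sum_{0\le i,j<m}b_{ij}x^iy^j$. Then

$$
p(\mathbf C_+)\big(r(\mathbf C_+)-r(\mathbf C_-)\big)p(\mathbf C_-)=\sum_{0\le i,j<m}b_{ij}\mathbf C_+^i(\mathbf C_+-\mathbf C_-)\mathbf C_-^j,
$$

so $r(\mathbf C_+)-r(\mathbf C_-)$ has rank at most $2m$. Since $\|(P-r)(\mathbf C_\pm)\|\le d+\eta$, it follows that $\nu_{m+1}\le d+\eta$.

We now use the balanced truncation bound [10], carried to the unit disk by the bilinear map. It states that removing from a real stable system all balanced states with Hankel singular value at most a given threshold leaves a real stable system, with uniform error at most twice the sum of the removed values. It provides a real rational function $R_m$ of degree at most $m$, with no poles on $|\zeta|=1$, such that $|R-R_m|\le2N\nu_{m+1}$ there.

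The function $c_0+R_m(\zeta)+R_m(1/\zeta)$ is real rational of degree at most $m$ in $x$ and has no poles in $[0,1]$. Its distance from $F$ is at most $\eta+4N(d+\eta)$. □

For $N>m$, Lemma 6 applied to each order $j\le m$ gives

$$
\underline\sigma_m(F)\ge\frac{d_m(F;Z_N)}{16N^2(m+1)^{3/2}}. \tag{4.6}
$$

Together with Lemmas 1, 3, and 7, this proves the following converse to the rational Krylov bound.

**THEOREM 8.** *For every continuous $F$ and all $N>m$,*

$$
\frac{E_m(F)-5N\,E_N^{\rm pol}(F)}{64N^3(m+1)^{3/2}}\le\mathcal E_m(F)\le2E_m(F).
$$

Thus, if $10N\,E_N^{\rm pol}(F)\le E_m(F)$ for some $N$ polynomial in $m$, rational Krylov spaces are optimal in both classes of section 2.2 up to a polynomial factor.

## 5. Optimal augmented ROM Hessians

We return to $F(x)=h(\lambda)$ and take $\kappa=2T$. Then $e^{-2T\lambda}=e^{-2Ta}G(x)$ with $G(x)=e^{1-1/x}$. The number $E_m(G)$ is the error of best rational approximation of degree $m$ to $e^{-y}$ on $[0,\infty)$. By Aptekarev's theorem [2],

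$$
E_m(G)=2\chi^{m+1/2}(1+o(1))\qquad(m\to\infty). \tag{5.1}
$$

### 5.1. One observation term

**THEOREM 9.** *Let $a>0$ and let $(\gamma,\gamma_T)$ be $(0,1)$ or $(1,0)$. Then $\mathcal E_m(F)=2E_m(F)$ for all $m$. In particular, for observation at the final time only,*

$$
\mathcal E_m(F)=2e^{-2Ta}E_m(G)=4e^{-2Ta}\chi^{m+1/2}(1+o(1)).
$$

*Proof.* We check the hypothesis of Theorem 5. For $p,q\in\mathbb P_j$, the functions $\tilde p=x^{-j}p$ and $\tilde q=x^{-j}q$ are polynomials in $\lambda$ of degree at most $j$. The function $Fp-q$ vanishes at $x=0$ exactly when $\deg\tilde q<j$.

By Rolle's theorem, a nonzero function $P(\lambda)e^{-2T\lambda}+Q(\lambda)$ with $\deg P\le i$ and $\deg Q\le l$ has at most $i+l+1$ real zeros. In the case $(0,1)$, apply this to $h\tilde p-\tilde q$. In the case $(1,0)$, apply it to

$$
2\lambda(h\tilde p-\tilde q)=-\tilde p\,e^{-2T\lambda}+(\tilde p-2\lambda\tilde q),
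$$

which has one of its zeros at $\lambda=0<a$. In both cases there are at most $2j+1$ zeros in $[a,\infty)$, and at most $2j$ if $\deg\tilde q<j$. □

### 5.2. Both observation terms

This is the setting of [15, Thms. 3 and 5].

**THEOREM 10.** *Let $\gamma=\gamma_T=1$. There are absolute constants $c,C>0$ such that for all $T>0$, $a\ge1$, and $m\ge1$,*

$$
c\,m^{-15/2}\chi^me^{-2Ta}\le\underline\sigma_m(F)\le\mathcal E_m(F)\le2E_m(F)\le C\chi^me^{-2Ta}.
$$

*Proof.* The two middle inequalities are Lemmas 3 and 1. The function $\mu(x)=1/(2\lambda)$ is rational of degree one, and $0\le\mu\le1/2$ on $[0,1]$. By (2.1),

$$
F=\mu+(1-\mu)e^{-2Ta}G. \tag{5.2}
$$

Replacing $G$ by its best approximation of degree $m-1$ gives $E_m(F)\le e^{-2Ta}E_{m-1}(G)$. The last inequality follows from (5.1).

Conversely, if $r$ has degree at most $m$, then $(r-\mu)/(1-\mu)$ has degree at most $m+1$. So (5.2) implies

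$$
d_m(F;Z_N)\ge\tfrac12e^{-2Ta}d_{m+1}(G;Z_N). \tag{5.3}
$$

Put $l=m+1$ and $N=21l^2$. On the disk $|\zeta-x|\le x/2$ we have $\operatorname{Re}(1/\zeta)\ge2/(3x)$. Cauchy's estimate shows that $G$ is smooth on $[0,1]$ and that

$$
|G^{(l)}(x)|\le e\,l!\,(2/x)^le^{-2/(3x)}\le e\,(3l^2/e)^l.
$$

Jackson's inequality [7, Chap. 4], scaled to $[0,1]$, states that $E_N^{\rm pol}(G)\le(\pi/4)^l(N-l+2)^{-l}\max|G^{(l)}|$. Since $3\pi<4e$ and $N-l+2\ge20l^2$, we obtain $E_N^{\rm pol}(G)\le e\,20^{-l}$.

Now $1/20<\chi$. By Lemma 7 and (5.1), there are absolute constants $c_1>0$ and $m_0$ such that

$$
d_{m+1}(G;Z_N)\ge\frac{E_l(G)-5eN\,20^{-l}}{4N}\ge c_1m^{-2}\chi^m\qquad(m\ge m_0).
$$

Inserting this into (5.3) and (4.6) proves the first inequality for $m\ge m_0$. For smaller $m$, use $\underline\sigma_m\ge\underline\sigma_{m_0}$ and decrease $c$. □

For the control, put $F_\beta=1/(F+\beta)$. The exact and the ROM controls are $\mathbf s_*=-F_\beta(\mathbf B)\mathbf g$ and $\widehat{\mathbf s}=-F_\beta(\mathbf B_{\mathcal V})\mathbf g$. Hence $\mathcal E_m(F_\beta)$ is the optimal worst-case value of $\|\mathbf s_*-\widehat{\mathbf s}\|/\|\mathbf g\|$ when the added vectors are generated from $\mathbf g$.

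**COROLLARY 11.** *Under the assumptions of Theorem 10,*

$$
\frac{c\,m^{-15/2}}{(\beta+h(a))^2}\,\chi^me^{-2Ta}\le\mathcal E_m(F_\beta)\le\frac{2C}{\beta^2}\,\chi^me^{-2Ta}.
$$

*Under those of Theorem 9, $\mathcal E_m(F_\beta)=2E_m(F_\beta)$.*

*Proof.* The identity $F_\beta(\mathbf B)-F_\beta(\mathbf B_{\mathcal U})=-F_\beta(\mathbf B)\mathbf DF_\beta(\mathbf B_{\mathcal U})$ gives $\underline\sigma_m(F_\beta)\ge\underline\sigma_m(F)/(\beta+h(a))^2$. With Lemma 3, this proves the lower bound.

For the upper bound it suffices to show $E_m(F_\beta)\le2E_m(F)/\beta^2$. If $E_m(F)\le\beta/2$, use $1/(r+\beta)$, where $r$ is the best approximation of $F$. Otherwise use the constant $1/(2\beta)$.

Finally, $F_\beta p-q$ has the same zeros as $Fq-(p-\beta q)$, so the hypothesis of Theorem 5 passes from $F$ to $F_\beta$. □

### 5.3. Example

For comparison, consider the vectors $\mathbf s,\mathbf A\mathbf s,\dots,\mathbf A^{m-1}\mathbf s$. For $m=1$ this is the rule of [15]. For every $m$, its worst-case Hessian error is $\varepsilon=h(a)$, the same as without augmentation.

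Indeed, $\mathbf H$ and $\widehat{\mathbf H}$ both lie between $\mathbf 0$ and $h(a)\mathbf I$, so $\varepsilon\le h(a)$. Now take $\mathbf A=\operatorname{diag}(a,L,2L,\dots,mL)$ and $\mathbf s=(1,\eta,\dots,\eta)^T$ with $\eta>0$. As $L\to\infty$, the added space converges to the corresponding Krylov space of $\operatorname{diag}(0,1,\dots,m)$. The limit does not contain the first coordinate vector, since a nonzero polynomial of degree less than $m$ cannot vanish at $1,\dots,m$. Hence all Ritz values tend to infinity and $\widehat{\mathbf H}\to\mathbf 0$. Letting $\eta\to0$ afterwards gives $\varepsilon=h(a)$.

## 6. Nonanalytic filters

Spectral cutoffs are not analytic, and they can produce dependent vectors on purpose. The stable error may be pessimistic for such rules. The next theorem uses the actual span and allows arbitrary filters, chosen with knowledge of $\mathbf A$.

**THEOREM 12.** *Let $\gamma=\gamma_T=1$, $a\ge1$, $m\ge1$, and $\mathbf A=\operatorname{diag}(a+5i/(2T))_{i=0}^m$. For any $m$ real filters there is a unit vector $\mathbf s$ such that the ROM on the span of the filtered vectors satisfies*

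$$
\|\mathbf H\mathbf s-\widehat{\mathbf H}\mathbf s\|\ge C^{-m}e^{-2Ta},
$$

*where $C$ depends only on $T$.*

*Proof.* Let $\varepsilon$ be the supremum of the left-hand side over unit vectors. The constant $C$ may grow from line to line. Put $y=2T(\lambda-a)$ and take $\kappa=2T/(5m)$, so that $x=\xi(y):=1/(1+y/(5m))$.

The points $\xi(0),\xi(1),\dots,\xi(5m)$ lie in $[1/2,1]$ and have mutual distances at least $1/(20m)$. Since $l!/(20m)^l\ge e^{-20m}$ for all $l$, the product of the distances from one of them to any set of the others lies in $[e^{-40m},1]$.

The $m+1$ vectors $(\varphi_l(\xi(5i)))_{l=1}^m\in\mathbb R^m$ are dependent. Choose a minimal dependent subfamily, at points $x_0<\dots<x_j$. It has rank $j$ and satisfies a relation whose coefficients $c_i$ are all nonzero. We restrict to the corresponding invariant subspace of $\mathbf A$. If $j=0$, all filters vanish on this subspace, and $\varepsilon\ge F(x_0)\ge e^{-2Ta-5m}$. So assume $j\ge1$.

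Let $I$ be the set of integers $n$ with $x_0\le\xi(n)\le x_j$. Then $|I|\ge5j+1\ge2j+4$. Complete the $x_i$ to a node set, with $t_1,\dots,t_j$ chosen among the points $\xi(n)$. As in Lemma 3, the input $s_i=c_i/u_i$ generates exactly $\mathcal U$. Its polynomial in Lemma 2 satisfies $p(x_i)=c_ix_i\omega'(x_i)$, so *$p$ does not depend on the choice of the $t_l$*. Normalize so that $\max_i|p(x_i)|=1$.

We have $1\le w(x_i)\le C^m$, so (3.1) gives $|(Fp-q)(x_i)|\le C^m\varepsilon$. Let $q_*\in\mathbb P_j$ interpolate $Fp$ at the $x_i$. The Lagrange polynomials of these points are bounded by $C^m$ on $[0,1]$, and hence $|q_*-q|\le C^m\varepsilon$ there. In particular, $|(Fp-q_*)(t_l)|\le C^m\varepsilon$. Every $\xi(n)$ with $n\in I$ is an $x_i$ or can be chosen as a $t_l$. Therefore

$$
|(Fp-q_*)(\xi(n))|\le C^m\varepsilon\qquad(n\in I).
$$

Multiply by $e^{2Ta}\xi^{-j}\lambda/a$ and use (2.1). This gives polynomials $P,Q\in\mathbb P_{j+1}$ in $y$ with

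$$
|e^{-n}P(n)-Q(n)|\le C^me^{2Ta}\varepsilon\qquad(n\in I), \tag{6.1}
$$

where $P=\xi^{-j}p(\xi)(\lambda-\frac12)/a$. By the normalization, $\max_I|P|\ge1/2$.

Let $\nabla$ be the forward difference operator. Then $\nabla^{j+2}Q=0$, and

$$
\nabla^{j+2}(e^{-y}P)=(e^{-1}-1)^{j+2}e^{-y}R,\qquad R=\Big(1-\frac{\nabla}{e-1}\Big)^{j+2}P\in\mathbb P_{j+1}.
$$

By (6.1), $|R|\le C^me^{2Ta}\varepsilon$ at the first $j+2$ integers of $I$. Newton's interpolation formula extends this bound, with a larger $C$, to all integers from $\min I$ to $\min I+7m$. Finally,

$$
P=\sum_{l=0}^{j+1}\binom{j+1+l}{l}(e-1)^{-l}\nabla^lR,
$$

so $1/2\le\max_I|P|\le C^me^{2Ta}\varepsilon$. □

## 7. Conclusions

For the symmetric problems analyzed in [15], with $\lambda_{k+1}\ge a\ge1$, the best worst-case Hessian error of a modal ROM with $m$ added vectors is $\chi^me^{-2Ta}$ up to a factor polynomial in $m$, in both classes of section 2.2. Asymptotically, one optimal vector is worth as much as raising the spectral cutoff by $\log(1/\chi)/(2T)\approx1.11/T$. Shifted solves attain this rate. Snapshots at fixed times, exact Hessian vector products, and the exact control cannot improve it. With a single observation term, the rational Krylov rule is exactly optimal, and the factor two in its error bound is sharp.

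Several questions remain open. We do not know whether the factor $m^{-15/2}$ in Theorem 10 can be removed, and we have not determined the best base in Theorem 12. Our bounds are worst-case over the discarded spectrum, so a particular differential operator may allow faster convergence. Nonsymmetric problems and partial observations require other methods, because their Hessians are in general not functions of the system matrix.

## REFERENCES

[1] N. Amsel, T. Chen, A. Greenbaum, C. Musco, and C. Musco, *Nearly optimal approximation of matrix functions by the Lanczos method*, in Advances in Neural Information Processing Systems, 2024.

[2] A. I. Aptekarev, *Sharp constants for rational approximations of analytic functions*, Sb. Math., 193 (2002), pp. 1–72.

[3] O. Bashir, K. Willcox, O. Ghattas, B. van Bloemen Waanders, and J. Hill, *Hessian-based model reduction for large-scale systems with initial-condition inputs*, Internat. J. Numer. Methods Engrg., 73 (2008), pp. 844–868.

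[4] B. Beckermann and L. Reichel, *Error estimates and evaluation of matrix functions via the Faber transform*, SIAM J. Numer. Anal., 47 (2009), pp. 3849–3883.

[5] K. Bergermann, M. Fasi, S. Gaudreault, X. Liu, K. Lund, S. Pozza, and M. Schweitzer, *Computing the action of matrix functions*, arXiv:2612.30958, 2026.

[6] T. Chen and D. Persson, *Optimal near-optimality bounds for the Lanczos method for matrix functions*, arXiv:2608.07160, 2026.

[7] E. W. Cheney, *Introduction to Approximation Theory*, McGraw-Hill, New York, 1966.

[8] R. A. DeVore, R. Howard, and C. Micchelli, *Optimal nonlinear approximation*, Manuscripta Math., 63 (1989), pp. 469–478.

[9] S.-I. Filip, Y. Nakatsukasa, L. N. Trefethen, and B. Beckermann, *Rational minimax approximation via adaptive barycentric representations*, SIAM J. Sci. Comput., 40 (2018), pp. A2427–A2455.

[10] K. Glover, *All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds*, Internat. J. Control, 39 (1984), pp. 1115–1193.

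[11] A. A. Gonchar and E. A. Rakhmanov, *Equilibrium distributions and degree of rational approximation of analytic functions*, Math. USSR-Sb., 62 (1989), pp. 305–348.

[12] S. A. Goreinov and E. E. Tyrtyshnikov, *The maximal-volume concept in approximation by low-rank matrices*, Contemp. Math., 280 (2001), pp. 47–51.

[13] A. Greenbaum, *Comparison of splittings used with the conjugate gradient algorithm*, Numer. Math., 33 (1979), pp. 181–193.

[14] S. Güttel, *Rational Krylov approximation of matrix functions: Numerical methods and optimal pole selection*, GAMM-Mitt., 36 (2013), pp. 8–31.

[15] M. Heinkenschloss and D. Jando, *Reduced order modeling for time-dependent optimization problems with initial value controls*, SIAM J. Sci. Comput., 40 (2018), pp. A22–A51.

[16] M. Heinkenschloss and D. Jando, *Sequential reduced order modeling for time-dependent optimization problems with initial value controls*, in Reduced-Order Modeling for Simulation and Optimization, W. Keiper, A. Milde, and S. Volkwein, eds., Springer, 2018.

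[17] T. Schmelzer, *The '1/9'-problem for the $\varphi$-functions*, arXiv:2609.14489, 2026.

[18] D. S. Scott, *How to make the Lanczos algorithm converge slowly*, Math. Comp., 33 (1979), pp. 239–247.

[19] L. N. Trefethen and M. H. Gutknecht, *The Carathéodory–Fejér method for real rational approximation*, SIAM J. Numer. Anal., 20 (1983), pp. 420–436.

[20] F. Xue and T. Zhang, *Uniform Chebyshev asymptotics for repeated-pole rational approximation of the exponential*, arXiv:2609.21028, 2026.
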